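# From a Population to a Larger One: Unimodal Problems on Which No Choice of Operators Makes Up for Missing Individuals

Claude

*Autonomous unpublished manuscript*

***Abstract*—A population can turn the mean first hitting time of an evolutionary algorithm (EA) from exponential into polynomial. The classical examples bound the time of one particular EA with a smaller population, which might do well with other operators. This paper gives examples where no change of operators helps. Let $n$ be the string length, let $M<N$, and let $\Delta=(1-M/N)n$ be at least a large constant times $\log(nN)$. We construct a family of artificial unimodal functions with two properties. The $(N+\lambda)$ EA with one-bit mutation, $\lambda\ge Nn^2$, and truncation selection without duplicates optimizes every member in $O(N^2n+Nn^2)$ expected generations. Every black-box algorithm that carries at most $M$ individuals from one generation to the next needs $2^{\Omega(\Delta)}$ evaluations on a random member, whatever its variation, selection, and number of offspring. One missing individual thus costs exponential time for constant $N$, and superpolynomial time for $N=o(n/\log n)$. Variants cover an $(N+N)$ EA with a tailored selection and initial population, an EA that keeps duplicates (with a polynomially larger population), and bitwise mutation (with a constant-factor larger population and success probability $1-O(1/n)$).**

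***Index Terms*—Black-box complexity, evolutionary algorithms, first hitting time, pebbling, population.**

## I. Introduction

Evolutionary algorithms (EAs) pay for a population in memory and in fitness evaluations, and it is natural to ask when this price is unavoidable. He and Yao [1, Props. 1 and 2] exhibited functions on which a $(1+1)$ EA needs exponential time, while an $(N+N)$ EA with the same one-bit mutation needs polynomial time. Their lower bounds concern one selection scheme. On their deceptive function, a single individual succeeds quickly if it accepts exactly the worse offspring and the optimum.

Later work sharpened the comparison. Jansen and Wegener [2] and Witt [3], [4] obtained superpolynomial and exponential gaps without recombination or diversity mechanisms. Storch [5] showed that reducing the population size of a mutation-based EA by one can destroy its efficiency. Larger populations can also be harmful [6], [7]. Each of these lower bounds is again for a specified algorithm.

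Operator-independent bounds belong to the memory-restricted black-box model of Droste, Jansen, and Wegener [8], surveyed in [9]. In that model one stored point already suffices to optimize OneMax in $O(n/\log n)$ evaluations [10]. Storch [11] separated a memory of one point from larger memories, so a bare separation for one individual is not claimed as new here. Doerr and Lengler [12] proved exponential bounds for elitist algorithms. Brandenberger, Doron-Arad, and Mossel [13] used Raz's theorem [14] to separate $cn^2$ from $Cn^2$ bits of memory, in a model whose operators supply random parity equations. We know of no earlier result that separates $N$ individuals from all algorithms with $N-1$ individuals for general $N$.

This paper addresses three questions.

1) Can an ordinary EA with $N$ individuals be polynomial on a problem where *every* algorithm with $N-1$ individuals is not?
2) Can this happen with one offspring per parent, as in [1]?
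3) Does such a gap survive if duplicates are kept, or if bitwise mutation is used?

Proposition 1, the main result, answers the first question positively for $2\le N=o(n/\log n)$. Its EA uses one-bit mutation, polynomially many offspring, and removal of duplicates. For polynomial $N$, it also gives the lower bound $2^{\Omega(n)}$ as soon as a constant fraction of the population is missing. Proposition 2 answers the second question with a selection and an initial population tailored to the problem. Propositions 3 and 4 answer the third, with a polynomial factor and a constant factor between the population sizes, respectively. All the functions are built for the purpose and are far more intricate than those in [1].

The new idea is that truncation selection can pass information between lineages. Two individuals compete for the last place in the population, and the outcome tells one of them a bit known to the other. A mutation-only EA can therefore run a program that uses nearly all of its $Nn$ bits. The lower bound adapts known tools: Cook's pyramid argument [15], and the reduction from random labels to pebbling [16]–[18]. We also use a long path [19] whose continuation is hidden, as in [8].

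Section II fixes the models and proves a pebbling bound. Section III defines the problems and proves the four propositions. Section IV lists what remains open.

## II. Evolutionary Algorithms, Bounded Memory, and First Hitting Time

We maximize functions on $\{0,1\}^n$. The number of ones in $x$ is $|x|$, the Hamming distance is $H$, and strings at distance one are *neighbors*. A function is *unimodal* if every string other than its unique optimum has a strictly fitter neighbor.

### A. Evolutionary Algorithms

The $(\mu+\lambda)$ EA starts from $\mu$ independent uniform strings. In each generation it creates $\lambda$ offspring independently, each by mutating a uniformly chosen parent. It then selects from the parents and offspring together.

*Mutation I:* Flip one uniformly chosen bit.

*Mutation II:* Flip each bit independently with probability $1/n$.

*Selection A:* Keep the $\mu$ fittest distinct strings, or all of them if there are fewer. Ties are broken arbitrarily.

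*Selection B:* Keep the $\mu$ fittest individuals, duplicates included. Ties are broken uniformly at random.

### B. First Hitting Time and Algorithms With Bounded Memory

*Definition 1:* The *first hitting time* $T$ is the number of generations until the optimum is first generated. The number of fitness evaluations up to and including that of the optimum is $T_{\rm ev}$.

*Definition 2:* An *$S$-bit algorithm* works in rounds. Between rounds it is in one of at most $2^S$ memory states, and its initial state is fixed. In round $t$ it chooses a nonempty finite list of queries, depending on $t$, its state, and its random bits. It receives all the answers together and chooses its next state from everything seen in the round. An *algorithm with population size $M$* is one whose queries are fitness evaluations and whose state consists of at most $M$ strings with their fitness values.

Definition 2 permits any initialization, biased mutation, recombination, nonelitist selection, restarts, time-dependent parameters, and any number of offspring. The algorithm may know the family of functions and has unlimited computing power. As in [12], the offspring of a generation are created before any of them is evaluated.

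### C. A Preliminary Theorem on Pyramids

Fix integers $D\ge2$ and $\beta\ge1$. The *pyramid* has the nodes $(h,i)$ with $1\le h\le D$ and $1\le i\le D-h+1$, and the *sources* $(0,i)$ with $1\le i\le D$. Node $(1,i)$ has the single predecessor $(0,i)$. For $h\ge2$, node $(h,i)$ has the predecessors $(h-1,i)$ and $(h-1,i+1)$. The *apex* is $(D,1)$. Let $V$ be the set of all these nodes.

Each $v\in V$ has an independent uniform *label* $z_v$, of length $4\beta$ for a source and $\beta$ otherwise. The label of the apex is $z^*$. We add a *final node* with an empty label, whose only predecessor is the apex.

A *request* for a node $v$ claims a label for each predecessor of $v$. It is *correct* if all its claims are true, and the answer is then $z_v$. Otherwise the answer is $\bot$. A request for a source is always correct.

*Theorem 1:* Consider an $S$-bit algorithm whose queries are requests. The probability that its first $q$ requests include a correct request for the final node is at most

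$$|V|\,q\,2^{-\beta}+q\,2^{S}\,(|V|q)^{D}\,2^{-(D+3)\beta}. \tag{1}$$

*Proof:* Fix the random bits and consider the first $q$ requests. Put $u\in V$ into $P_t$ if, for some $t'\ge t$, a correct request of round $t'$ claims the label of $u$, and $u$ is not correctly requested in rounds $t,\dots,t'-1$. Two facts follow from this definition.

- A node correctly requested in round $t$ has all its predecessors in $P_t$.
- A node of $P_{t+1}\setminus P_t$ is correctly requested in round $t$.

*The sets $P_t$ are small.* Fix a round $t$, a memory state, a set $U\subseteq V$, and indices $j_u\le q$ for $u\in U$. Run the algorithm from that round and state. Let $E$ be the event that, for each $u\in U$, request number $j_u$ of this run is the first correct request claiming the label of $u$, and $u$ is not correctly requested in an earlier round of this run.

Given the labels outside $U$, at most one assignment of labels to $U$ satisfies $E$. Indeed, suppose two do, and suppose their runs agree up to the start of some round. They make the same requests in that round. Hence they agree on $z_u$ whenever request $j_u$ lies in this round or earlier; call such $u$ *settled*. A request with an unsettled predecessor in $U$ is incorrect in both runs. Any other request is correct in both or in neither. If it is correct, its node is settled or lies outside $U$, so the answers coincide. By induction the runs agree until all of $U$ is settled.

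Thus $\mathbb P(E)\le 2^{-\Lambda(U)}$, where $\Lambda(U)$ is the total length of the labels in $U$. If $U\subseteq P_t$, then $E$ holds for the actual state and some indices. A union bound shows that $P_1\ne\emptyset$ has probability at most the first term of (1). The second term bounds the probability that some $P_t$ with $t\le q$ contains $D$ nodes, at least one of them a source.

*Success requires one of these two events.* Call a set *blocking* if it meets every path from a source to the apex. Suppose that $P_1=\emptyset$ and that the final node is correctly requested in round $t^*$. Then $P_{t^*}$ contains the apex. So for some $t<t^*$, the set $P_{t+1}$ is blocking while $P_t$ misses a source-to-apex path $\Pi$.

Every non-source node of $\Pi$ has a predecessor outside $P_t$, so by the two facts it is not in $P_{t+1}$. Hence the source of $\Pi$ is in $P_{t+1}$.

Write $(h,i_h)$ for the nodes of $\Pi$. For $h=2,\dots,D$, define a side path as follows:

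- the nodes $(k,i_h)$ with $1\le k<h$, if $i_{h-1}=i_h+1$;
- the nodes $(k,i_h+h-k)$ with $1\le k<h$, if $i_{h-1}=i_h$.

Extend each side path down to its source. For $h\ge1$, the sequence $i_h$ is nonincreasing and $i_h+h$ is nondecreasing. So the side paths of the first kind lie strictly to the left of $\Pi$ and have different values of $i_h$. Those of the second kind lie strictly to its right and have different values of $i_h+h$. The $D-1$ side paths are therefore disjoint from each other and from $\Pi$.

Each side path continues along $\Pi$ from $(h,i_h)$ to the apex, so each contains a node of $P_{t+1}$. Together with the source of $\Pi$, this gives the required $D$ nodes. □

## III. From a Population to a Larger One

### A. Problems Considered in This Paper

Let $1\le M<N$, and put

$$r=\left\lfloor \frac{(1-M/N)\,n}{200}\right\rfloor,\qquad\text{assuming}\quad 2^r\ge (nN)^{10}. \tag{2}$$

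Throughout, $n$ is sufficiently large.

*1) Strings:* A string consists of four fields:

- a *seal* of $\rho=48r$ bits;
- a *clock* of $2r+2$ bits;
- a *marker* of 8 bits, whose unit vectors are named $e_{ab}$, with $a\in\{0,1,2,3\}$ and $b\in\{0,1\}$;
- a *state* $\sigma$.

The state has three *idle bits*, three *flags* (scout, twin, junk), an *address*, and $\ell=4\beta$ *data* bits, divided into four *slots* of $\beta$ bits. The address has between $r$ and $r+3$ bits, chosen so that the lengths add up to $n$. Then

$$\ell\ge n-52r,\qquad \beta\ge 37r. \tag{3}$$

A state is a *register* if no flag is set, a *twin* if only the twin flag is set, a *scout* if only the scout flag is set, and *junk* otherwise. These four roles have *ranks* 4, 3, 2, and 1, in this order. "Register $i$" means a register with address $i$.

Let $\gamma_0=0,\gamma_1,\dots$ be a Gray code on $r+1$ bits. The clock words are $g_{2j}=\gamma_j\gamma_j$ and $g_{2j+1}=\gamma_{j+1}\gamma_j$. Two words whose indices have equal parity differ in both halves, and $g_{2i}$ shares a half with $g_{2j+1}$ only if $i\in\{j,j+1\}$. So two clock words are neighbors exactly when their indices are consecutive.

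We write $[\tau,e,\sigma]$ for the string with seal $1^\rho$, clock $g_\tau$, marker $e$, and state $\sigma$. Put $x_0=[0,0,0]$.

*2) Steps and Instructions:* A *program* is a sequence of *steps* $c=0,\dots,C-1$. Step $c$ names a position $p_c$ of the state. *Move* 0 flips that position, and moves 1, 2, 3 flip the respective idle bits.

In each step, every state has at least one *available* move, and each available move has a *priority* in $\{1,2,3,4\}$. By default only move 1 is available, and its priority is the rank of the state.

The program begins with a *prologue* of steps $u=1,\dots,\lceil\log_2(N-1)\rceil$. Step $u$ names the address bit of weight $2^{u-1}$. In it, register $i$ also has move 0, with priority 4, if $i+2^{u-1}\le N-2$.

The rest of the program consists of *instructions*. An instruction is given by addresses $i',i\le N-2$, a data position $j$, a map $\varphi:\{0,1\}^\ell\to\{0,1\}$, and optionally a word $y\in\{0,1\}^\ell$. Its intended effect is

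> flip data bit $j$ of register $i$ if $\varphi(d)=1$,

where $d=y$ if $y$ is given, and $d$ is the data of register $i'$ otherwise. It consists of the following steps.

| Step | Position | Departure from the default |
|---|---|---|
| Spawn | scout flag | Register $i'$ also has move 0, with priority 2. |
| Load (for $u=1,\dots,\ell$; only if $y$ is given) | data bit $u$ | A scout whose bit $u$ differs from $y_u$ has move 0 instead of move 1, with the same priority. |
| Test | twin flag | Register $i$ also has move 0, with priority 2. A scout with data $d$ has moves 1, 2, 3 with priority 3 if $\varphi(d)=0$, and only move 1, with priority 1, if $\varphi(d)=1$. |
| Write | data bit $j$ | A twin has move 0 instead of move 1, with the same priority. |
| Commit | twin flag | A twin has move 0 with priority 4 and moves 1, 2, 3 with priority 3. Move 1 has priority 2 for register $i$ and priority 1 for a scout. |
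| Retire | junk flag | Scouts and twins have only move 0, with priority 1. |

*3) The Program:* Take a labeled pyramid with $D=4N-5$. Registers $0,\dots,N-2$ have $D+1$ slots in total.

With $\varphi(d)$ equal to one bit of $d$, an instruction adds any stored bit to any stored bit modulo 2. So $O(\beta)$ instructions clear a slot or swap two slots.

The program computes the labels of rows $1,\dots,D$ in order, each row from left to right. Just before it computes $z_{(h,i)}$, the number of stored labels still needed is $i-1$ if $h=1$, and $D-h+2$ otherwise. Both numbers are at most $D$, so a slot is free.

- For $h=1$, the program clears a free slot and writes $z_{(1,i)}$ into it by $\beta$ instructions, each with $y=z_{(0,i)}$. In the $j$th of them, $\varphi(d)$ is the $j$th bit of the answer to the request for $(1,i)$ that claims $d$.
- For $h\ge2$, it swaps the two predecessor labels into slots 1 and 2 of register 0 and clears a free slot. It then uses $\beta$ instructions with $i'=0$. In the $j$th of them, $\varphi(d)$ is the $j$th bit of the answer to the request for $(h,i)$ that claims the first two slots of $d$.

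In both cases $\bot$ is read as the zero word. Finally, the program swaps $z^*$ into slot 1 of register 0.

There are $O(D^2\beta)$ instructions, of which $D\beta$ contain Load steps. Hence

$$C=O(N^2n+Nn^2). \tag{4}$$

The labels affect only the moves and priorities of scouts in Load and Test steps.

*4) The Objective Function:* For $0\le c<C$, define seven *levels* as follows. Here $p$ is the position flipped by move $a$ in step $c$.

| Level | Strings | Condition |
|---|---|---|
| $7c$ | $[4c,0,\sigma]$ | none |
| $7c+1$ | $[4c,e_{ab},\sigma]$ | $\sigma_p=b$, and move $a$ is available to $\sigma$ |
| $7c+2$ | $[4c+1,e_{ab},\sigma]$ | $\sigma_p=b$ |
| $7c+3$ | $[4c+1,e_{ab},\sigma]$ | $\sigma_p\ne b$ |
| $7c+4$ | $[4c+2,e_{ab},\sigma]$ | $\sigma_p\ne b$ |
| $7c+5$ | $[4c+2,0,\sigma]$ | none |
| $7c+6$ | $[4c+3,0,\sigma]$ | none |

Level $7C$ consists of all strings $[4C,0,\sigma]$.

The *offset* of a string on level $7c+1$ is the priority of its move. On level $7c+2$ it is the rank of $\sigma$ with bit $p$ flipped. On all other levels it is the rank of $\sigma$.

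Let $L=2^r+1$. Choose independent uniform words $w_1,\dots,w_{L-1}\in\{0,1\}^\beta$, and put $w_L=z^*$. Let $s_k(\sigma)$ be slot 1 of $\sigma$ for odd $k$, and slot 2 for even $k$. For $1\le k\le L$, *stage $k$ of the tail* consists of the strings $[4C+k,0,\sigma]$ such that $k=1$ or $s_{k-1}(\sigma)=w_{k-1}$. By (2) and (4), there are enough clock words.

Let $x^*$ have $z^*$ in slot 1 and zeros elsewhere, and put $A=\rho+35C+4$. Using the first case that applies, define

$$f(x)=\begin{cases}
A+n(L+2)-H(x,x^*), & \text{if slot 1 of } x \text{ is } z^* \quad(\textit{top}),\\
A+nk-H(s_k(\sigma),w_k), & \text{if } x \text{ is in stage } k\quad(\textit{tail}),\\
\rho+5t+\text{offset}(x), & \text{if } x \text{ is on level } t,\\
|x|, & \text{if } x \text{ is zero outside the seal}\quad(\textit{ramp}),\\
-n\,|\text{seal}(x)|-|x|, & \text{otherwise}\quad(\textit{slope}).
\end{cases} \tag{5}$$

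The family $\mathcal F(n,M,N)$ consists of these functions, over all choices of the labels and of the words $w_k$. A *random member* is obtained by choosing them as described.

The slope and the ramp lead to $x_0$, and the levels execute the program. The tail is a slow route to the top that removes all local optima.

*Lemma 1:*

1) A string on level $t<7C$ has no neighbor in the tail or on a level above $t+1$. Call its neighbors on level $t+1$ its *successors*. It has one successor for each available move if $t=7c$, and exactly one otherwise. Following successors from $[4c,0,\sigma]$ along a move leads to $[4c+4,0,\sigma']$, where $\sigma'$ is the result of that move.
2) Every $f\in\mathcal F(n,M,N)$ is unimodal with optimum $x^*$. The values of the whole family lie in an interval of $O(n2^r)<2^{2r}$ integers.

*Proof—Part (1):* Changing the seal leaves the levels and the tail, and turning the clock back cannot lead upward. Advancing the clock from level $7c$, $7c+2$, or $7c+4$ gives a string on no level. From the other four levels it leads to the next level. Changing the marker leads upward only from $7c$ to $7c+1$ and from $7c+4$ to $7c+5$. Changing the state leads upward only from $7c+2$ to $7c+3$, by flipping bit $p$.

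*Part (2):* The five cases of (5) are listed in decreasing order of fitness. A slope string improves by clearing a one, and a ramp string by setting a seal bit. A string on a level below $7C$ has a successor, and a string on level $7C$ advances its clock into stage 1.

A tail string corrects a bit of $s_k(\sigma)$ or, if $s_k(\sigma)=w_k$, advances to stage $k+1$. Since $L$ is odd, a string in stage $L$ with $s_L(\sigma)=w_L$ is a top string. A top string improves by moving toward $x^*$. The range of values is read off from (5). □

### B. Impact of Population on the Time Complexity of All Algorithms

*1) The Main Result:* By Lemma 1, an algorithm with population size $M$ is an $M(n+2r)$-bit algorithm on our family. The next bound grants it $r$ further bits per individual.

*Proposition 1:* Let $1\le M<N$ satisfy (2).

1) For every $M(n+3r)$-bit algorithm, and in particular for every algorithm with population size $M$, a random member of $\mathcal F(n,M,N)$ gives
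$$\mathbb P(T_{\rm ev}\le 2^r)\le 2^{-r}.$$
Hence $\mathbb E[T_{\rm ev}]\ge 2^{r-1}$ on some member.
2) For every $\lambda\ge Nn^2$ and every member, the $(N+\lambda)$ EA with Mutation I and Selection A has
$$\mathbb E[T]=O(N^2n+Nn^2).$$

*Proof—Part (1):* Fix the algorithm's random bits. Let $f^\circ$ be defined by (5) without the top case and without stage $L$. The runs on $f$ and $f^\circ$ make the same queries up to and including the first query of a top string or a string of stage $L$. It suffices to bound the probability that the run on $f^\circ$ makes such a query among its first $2^r$.

*The tail.* Suppose that query number $j\le2^r$ lies in a stage $k>j$, and that $j$ is the first index with this property. Let $f_j$ be $f^\circ$ without the stages from $j$ on. The functions $f^\circ$ and $f_j$ agree on the earlier queries, so the $j$th query is also the $j$th query of the run on $f_j$.

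That run is independent of $w_j,\dots,w_{L-1}$. The clock of the query determines $k$, and the query must contain $w_{k-1}$ in a prescribed slot, where $j\le k-1\le L-1$. This has probability at most $2^{-\beta}$. Since $L>2^r$, stage $L$ is queried with probability at most $2^{r-\beta}$.

*The top.* Fix $w_1,\dots,w_{L-1}$. Then $f^\circ(x)$ is determined by $x$ and the answer to one request that depends only on $x$. For a Load step this is the request for the source being loaded. For a Test step that involves labels, it is the request defining $\varphi$. In all other cases any request will do.

Replace each evaluation of $x$ by this request, together with a request for the final node that claims slot 1 of $x$. This gives an $S$-bit algorithm with $S=M(n+3r)$, to which Theorem 1 applies with $q=2^{r+1}$.

By (2), $|V|q\le2^{2r}$. Also $(D+3)\beta=(N-\frac12)\ell$. Using (3) and $N-M-\frac12\ge\frac12(N-M)$, we obtain

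$$(D+3)\beta-S-2rD-(r+1)\ \ge\ \left(N-M-\tfrac12\right)n-64Nr\ \ge\ 36Nr.$$

The total probability is therefore at most $2^{r-\beta}+2^{2r-\beta}+2^{-36Nr}\le2^{-r}$.

*Part (2):* By unimodality, each generation raises the best fitness with probability at least $1/2$ until the optimum is found. The expected remaining time is thus $O(n2^r)$ from any population, and $O(n)$ once a top string is present. So it suffices to prove the following claim.

> (∗) With probability $1-O(2^{-2r})$, a top string appears within $O(C+n^2)$ generations.

The initial strings are distinct and have at most $32r$ ones in the seal, except with probability $N^22^{-n}+Ne^{-8r/3}$, by Hoeffding's inequality. A given neighbor of a given parent is missed in a generation with probability at most $e^{-n}$. Hence, with probability $1-O(2^{-2r})$, the initial condition holds and all neighbors of all parents are generated in each of the first $7C+3n^2$ generations. Assume this, and consider the run before any top string appears.

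*Reaching $x_0$.* The worst fitness in the population never decreases. So no slope string with more than $32r$ ones in the seal ever enters it, and slope parents have no offspring on a level or in the tail. The only such offspring of a ramp string is $x_0$. The best fitness rises in every generation, so $x_0$ enters within $2n^2$ generations.

*Moving through the levels.* Call the members on the highest occupied level the *front*. By Lemma 1, the front advances by one level per generation, and members behind it cannot produce offspring on the new level. The successors of the front are fitter than all other candidates. The new front therefore consists of the $N$ successors with the largest offsets, or of all successors if there are fewer.

Consequently, in step $c$ the EA keeps the $N$ pairs (state, available move) of highest priority and carries out their moves. The resulting states will be seen to differ in role or address, so they do not merge.

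*Executing the program.* The prologue produces registers $0,\dots,N-2$, with zero data. Suppose an instruction starts with these $N-1$ registers and at most one junk state.

- Spawn keeps the registers and adds a scout carrying the data of register $i'$. This displaces the junk state.
- The Load steps, if present, change the scout's data to $y$.
- In the Test, the registers take $N-1$ places with priority 4. The last place goes to a scout (priority 3) if $\varphi(d)=0$. It goes to a twin of register $i$ (priority 2 against 1) if $\varphi(d)=1$.
- Write flips bit $j$ of the twin, if there is one.
- In a Commit with a twin, move 0 of the twin creates a new register $i$. This and the other $N-2$ registers have priority 4. The last place goes to a twin (priority 3), so the old register $i$ (priority 2) is dropped. Without a twin there are only $N$ pairs, and all survive.
- Retire turns the one state that is not a register into junk.

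The instruction thus has its intended effect and restores the assumed form of the front. By level $7C$, register 0 holds $z^*$ in slot 1, so a top string has appeared. This proves (∗), and (4) completes the proof. □

For $M=N-1$ we have $r=\lfloor n/(200N)\rfloor$. The lower bound is then exponential for constant $N$, and superpolynomial for $N=o(n/\log n)$. For polynomial $N$ and $M\le(1-\delta)N$ with constant $\delta>0$, it is $2^{\Omega(n)}$.

On this family the lower bound is tight up to a factor $O(n^2)$. Indeed, by Lemma 1 the elitist $(1+1)$ EA with Mutation I needs $O(n^22^r)$ expected evaluations.

*2) One Offspring per Parent:* In the $(N+N)$ EAs of [1], every parent is mutated exactly once per generation, and a selection operator forms the next population from the parents and offspring. The same separation holds in that framework if the operator may inspect the strings.

*Proposition 2:* Let $1\le M<N$ satisfy (2). There are an initial population and a time-independent selection operator, both depending only on $n$, $M$, and $N$, such that the $(N+N)$ EA with Mutation I has $\mathbb E[T]=O(N^2n^3+Nn^4)$ on every member of $\mathcal F(n,M,N)$.

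*Proof:* Start from the $N-1$ strings that form the front after the prologue, and one junk string on the same level. These do not depend on the labels.

If a top string is present, which its fitness reveals, select $N$ copies of the fittest individual. The optimum then follows in $O(n^2)$ expected generations.

Otherwise let $t$ be the lowest level of a parent. If every parent on level $t$ has a single successor, replace each of them by that successor whenever it is generated. This covers all cases except $t=7c$ with $c$ a Spawn, a Test, or a Commit with a twin. In these three cases, as long as all parents are on level $t$, wait for the following event and make one replacement.

- *Spawn:* register $i'$ generates its successor for move 0. This successor replaces the junk parent.
- *Test:* in the same generation, register $i$ generates its successor for move 0 and the scout generates its successor for move 1. The fitter of the two replaces the scout.
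- *Commit:* the twin generates its successor for move 0. This successor replaces register $i$.

After that, replace each remaining parent on level $t$ by its successor for move 1 whenever it is generated. All other offspring are discarded.

These rules use only the strings, their fitness values, and the label-independent layout of the program. They carry out each instruction exactly as in the proof of Proposition 1. A level takes $O(n^2+n\log N)=O(n^2)$ expected generations, and (4) gives the bound. □

*3) Keeping Duplicates:* Removal of duplicates can be dispensed with, at the cost of a polynomially larger population.

*Proposition 3:* Let $M$ and $\mu\ge(nM)^7$ be bounded by a polynomial in $n$. There is a family of unimodal functions with the following properties, for some $r\ge\lfloor n/400\rfloor$.

1) Every algorithm with population size $M$ has $\mathbb P(T_{\rm ev}\le2^r)\le2^{-r}$ on a random member.
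2) The $(\mu+n\mu)$ EA with Mutation I and Selection B has $\mathbb E[T]=O(M^2n+Mn^2)$ on every member.

*Proof—Part (1):* Let $N=2^\kappa-1$ be the least number of this form with $N\ge2M$. Then $3\le N\le4M$, and (2) holds.

Use $\mathcal F(n,M,N)$ with a different prologue. Its first $\kappa$ steps name the lowest $\kappa$ address bits in turn, and in them every register has moves 0 and 1 with priority 4. A last step names the junk flag, and in it the registers with address at least $N-1$ have only move 0, with priority 1. Lemma 1 and the proof of Proposition 1(1) are unaffected.

*Part (2):* Each generation again raises the best fitness with probability at least $1/2$, so it suffices to prove (∗). Consider the run before any top string appears. All exceptional probabilities below sum to $O(2^{-2r})$.

*Reaching $x_0$.* As before, we may assume that no slope string with more than $32r$ ones in the seal is ever in the population. By a Chernoff bound, the best fitness exceeds $32r$ within $8n^2$ generations. It first does so at the value $32r+1$, on the ramp.

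Suppose there are $\nu$ best individuals, each with $\zeta$ zeros in the seal. The number of fitter offspring is then binomial with mean $\nu\zeta$. If $\zeta\ge8r$, it is at least $2\nu$, except with probability $e^{-3r}$. Since initially $\zeta=16r-1$ and $\mu\le2^r$, the best individuals fill the population within $r$ generations. While $\zeta\ge2$, they continue to fill it, except with probability $e^{-\mu/4}$ per generation. At $\zeta=1$, the number of copies of $x_0$ generated is binomial with mean $\mu$.

*Concentration.* Put $m=\mu/(N+1)$ and $\varepsilon=1/(100NC)$. By (4) and $\mu\ge(nM)^7$, we have $\varepsilon^2m\ge6n$. So a binomial variable with mean at least $m/2$ lies within a factor $1\pm\varepsilon$ of its mean, except with probability $2e^{-n}$. We apply this to $O(NC)$ variables, each conditioned on the past. The accumulated factors below lie between $(1-\varepsilon)^{15C}$ and $(1+\varepsilon)^{15C}$, hence within $1\pm\frac1{4N}$. Call a count within this factor of $m$ a *unit*. Then

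$$N\text{ units}<\mu<(N+2)\text{ units}. \tag{6}$$

*The prologue.* During the first $\kappa$ steps, all successors of the front have the same fitness. The number of offspring that are successors is binomial, with mean once or twice the size of the front. Given this number, the surviving successors are independent, and each is a uniform successor of a uniform member of the front.

So in each generation the front shrinks by at most a factor $1-\varepsilon$, and the share of each string is within a factor $1\pm\varepsilon$ of its conditional mean. After these $\kappa$ steps, each of the $N+1$ addresses is held by one unit of identical strings.

*The instructions.* Call the following states *essential*: the registers $0,\dots,N-2$, the scout from Spawn until the Test, and the twin from the Test until the Commit. Here we mean the states that survive in the proof of Proposition 1, and a string on level $7c+1$ or $7c+2$ counts as the result of its move.

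We show by induction that each essential state is present as one unit of identical strings, and that the rest of the front consists of junk and of scouts and twins left over from the current Test and Commit.

A string with $\nu$ copies generates each of its successors a binomial number of times, with mean $\nu$. So the essential offspring form at most $N$ units. By the table of steps and the definition of the offsets, they are strictly fitter than all other candidates. By (6), they all survive.

Only two kinds of offspring could violate the description of the rest of the front: the twins in a Test with $\varphi(d)=0$, and the old register $i$ in a Commit with a twin. In both cases, $N-1$ units of priority 4 and three units of priority 3 are strictly fitter. By (6), none of these offspring survives. Retire turns all leftovers into junk, which completes the induction.

The program is therefore executed correctly, and (∗) follows. □

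### C. Impact of Population on the First Hitting Probability Under Bitwise Mutation

Under Mutation II, an offspring can skip a level and disrupt the program. Repeating every bit makes this unlikely.

*Proposition 4:* Fix an integer $\alpha\ge1$ and put $K=3\alpha+6$. Let $K$ divide $n$, let $M\le n^\alpha$, and put $N=2KM$ and $r=\lfloor n/(400K)\rfloor$. There is a family of functions on $\{0,1\}^n$ with the following properties.

1) Every algorithm with population size $M$ has $\mathbb P(T_{\rm ev}\le2^r)\le2^{-r}$ on a random member.
2) On every member, the $(N+Nn^{K+1})$ EA with Mutation II and Selection A finds the optimum within $O(N^2n+Nn^2)$ generations with probability $1-O(1/n)$.

*Proof—Part (1):* Take $f\in\mathcal F(n/K,KM,N)$. If $x$ arises from a non-slope string $x'$ by repeating each bit $K$ times, put $\tilde f(x)=f(x')$. Otherwise put $\tilde f(x)=-n|\text{seal}(x)|-|x|$, where the seal now has $K\rho$ bits.

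An evaluation of $\tilde f$ can be simulated by one evaluation of $f$. An algorithm with population size $M$ for $\tilde f$ stores at most $M(n+2r)\le KM(n/K+3r)$ bits. So Proposition 1(1) applies.

*Part (2):* Let $T_0=7C+3n^2$ and $\lambda=Nn^{K+1}$. Except with probability $2^{-\Omega(n)}$, the initial strings are distinct and at most two thirds of their seal bits are ones. We also require three events in each of the first $T_0$ generations.

- Every string at distance between 1 and $K$ from a parent is generated. A given such string is missed with probability at most $e^{-n/e}$.
- No mutation flips $r$ or more bits. This fails with probability at most $1/r!$ per offspring.
- No mutation flips two whole blocks of $K$ repeated bits. This fails with probability at most $n^{2-2K}$ per offspring.

The total failure probability is $2^{-\Omega(n)}+\lambda T_0n^{2-2K}$, which is $O(N^3n^{5-K})=O(1/n)$.

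On these events, the best fitness rises in every generation. Parents of negative fitness never have more than two thirds ones in the seal, so none of their offspring has a full seal. For a parent of nonnegative fitness, the offspring of nonnegative fitness are, apart from copies, exactly the repetitions of its non-slope neighbors under $f$.

The argument for Proposition 1(2) therefore applies. A top string appears within $7C+2n^2$ generations, and the optimum within $n$ more. □

## IV. Conclusion

There are unimodal problems on which the benefit of a population cannot be obtained from better operators. With one-bit mutation, polynomially many offspring, and truncation selection without duplicates, $N$ individuals solve them in expected polynomial time. For $N=o(n/\log n)$, no algorithm with $N-1$ individuals does. This strengthens the separation of [1] from one selection scheme to all black-box algorithms, and from one individual to every population size in that range.

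Three questions remain. Our functions are artificial, and a natural combinatorial problem with the same behavior would be of interest. For truncation selection with duplicates, and for bitwise mutation, we have not separated $N$ from $N-1$. Finally, our EAs use either many offspring per parent or a tailored selection. We do not know whether the $(N+N)$ EA with plain truncation selection can be exponentially faster than every algorithm with one individual.
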